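# An Exact Distribution-Free Uniform Strong Law for Polynomial Classes and Kernel-Weighted Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a class of functions whose graphs have polynomial discrimination. Over its members that are bounded by 1 and have second moment at most $\mu=n^\gamma$, $-1<\gamma<0$, sample and true expectations differ by at most $\{(2a+o(1))\mu\log(1/\mu)/n\}^{1/2}$ almost surely, under every distribution. We identify $a$ as a combinatorial exponent of the class, and prove for every such class that no smaller constant works uniformly over distributions. The same exponent gives the sharp worst-case thresholds for signal detection in Gaussian noise and for the largest empty set. For normalized, nonincreasing radial kernels on $\mathbb R^d$ with polynomial graphs, taken over all locations and bandwidths, $a=1$ if the kernel satisfies a doubling condition and $a=\lceil d/2\rceil$ otherwise.

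## 1 Introduction

Suppose $(X_1,Y_1),(X_2,Y_2),\ldots$ are independent copies of a pair $(X,Y)$. Put $Z=g(X,Y)$, and write $E_n$ for the sample mean. Schulman and Ruppert (1998) show that kernel-weighted means of $Z$ lie within $O((nh)^{-1/2}(\log n)^{1/2})$ of their expectations, simultaneously in location and bandwidth, when $X$ is real and has a bounded density. Their tool, Theorem II.37 of Pollard (1984), needs no density, but it gives only the order of the error. Calibrating a simultaneous band or a scan test requires its size. We determine the size that is valid without assumptions on the law of $X$.

Our main result (Proposition 1) covers every class $\mathcal F$ whose graphs form a polynomial class, that is, every VC-subgraph class. Assume $E(Z^2|X)\leqslant1$ and the tail condition of Schulman and Ruppert. For functions bounded by 1 with $Ef(X)^2\leqslant\mu$, and $\mu$ between two powers of $n$ with exponents in $(-1,0)$,

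$$|(E_n-E)f(X)Z|\leqslant\big(a^{1/2}+o(1)\big)\{2\mu\log(1/\mu)/n\}^{1/2}\quad\text{a.s.,}$$

uniformly in $f$ and $\mu$. Here $a$ is the *shallow exponent* of $\mathcal F$. For a class of sets, it is the growth exponent of the number of subsets of bounded size that the class picks out of $N$ points. For every class, any smaller constant fails along a subsequence, under distributions that may depend on $n$. Proposition 2 shows that no test improves on the scan test in the worst case, and gives the exact constant in the $\epsilon$-net theorem for random samples, class by class.

For radial kernels satisfying (A3) below, we compute $a$ and show that one fixed distribution attains the bound as an almost sure limit (Proposition 3). The classical value $a=1$ holds for all distributions exactly when $d\leqslant2$ or $K(2u)\geqslant cK(u)$ for some $c>0$ and all $u$. Thus it holds for Student kernels in every dimension. For the Gaussian, Epanechnikov and uniform kernels it fails from dimension three onward, and the correct value is $\lceil d/2\rceil$.

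Exact laws with $a=1$ are known under regular densities; see Stute (1982), Giné and Guillou (2002) and, uniformly in the bandwidth, Varron and Van Keilegom (2011). Alexander (1987) finds exact constants for classes of sets that are suitably full under a fixed distribution. Einmahl and Mason (2005), Giné and Koltchinskii (2006), Kim et al. (2019) and Portier (2026) give bounds in greater generality, without identifying the best constant for each class. Counting small subsets comes from discrete geometry (Clarkson and Shor, 1989; Chan et al., 2012). For sets, the resulting packing bound is due to Dutta, Ezra and Ghosh (2016), and Kupavskii and Zhivotovskiy (2020) connect it with local entropy.

The main new step here is a converse (Lemma 2). Any large family of small subsets, however much they overlap, can be thinned and reweighted until the union bound over it is exact to first order.

Section 2 defines the exponent and collects the results we quote. Section 3 proves the general law, and Section 4 treats kernels.

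## 2 Polynomial classes and shallow traces

Let $\mathcal F$ be a nonempty class of measurable real functions on a set $S$, not necessarily uniformly bounded. The *graph* of $f$ is $\{(s,t):t\neq0,\ f(s)/t\geqslant1\}$. We assume throughout that the graphs form a polynomial class, so their VC dimension is at most some finite $V\geqslant1$. In Sections 2 and 3, a supremum of uncountably many random variables is an essential supremum, so it suffices to treat countable subclasses.

Polynomial discrimination counts all the subsets that graphs pick out. We count only those picked out by functions of small norm.

**Definition 1.** A *frame* is a finite list of points $(s_i,t_i)$ with $s_i\in S$ and $0<|t_i|\leqslant1$. Its *weight* is $\sum_it_i^{-2}$. The *trace* of $f$ on the frame is $\{i:f(s_i)/t_i\geqslant1\}$. For an integer $k\geqslant1$, the function $f$ is *$k$-shallow* if

$$\max_i|f(s_i)|\leqslant1\qquad\text{and}\qquad\sum_i\{f(s_i)/t_i\}^2\leqslant k.$$

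Let $\Pi_k(N)$ be the largest number of distinct traces of $k$-shallow members of $\mathcal F$ on a frame of weight at most $N$. The *shallow exponent* of $\mathcal F$ is

$$a=a(\mathcal F)=\sup_k\ \limsup_{N\to\infty}\frac{\log\Pi_k(N)}{\log N}.$$

A frame of weight at most $N$ has at most $N$ points, so $0\leqslant a\leqslant V$. The trace of a $k$-shallow function has at most $k$ elements.

For indicators of sets one may take all $t_i=1$. Then $\Pi_k(N)$ is the largest number of subsets of size at most $k$ picked out of at most $N$ points. For example, intervals have $a=1$. Half-spaces in $\mathbb R^d$ have $a=\lfloor d/2\rfloor$ (Clarkson and Shor, 1989), although their VC dimension is $d+1$.

We quote three results. The first says that a small sample distinguishes many of the members of a separated family.

**Theorem 1 (Haussler (1995); see Mustafa (2016)).** *Let $G_1,\ldots,G_M$ belong to a class of VC dimension at most $V$, and let $\nu$ be a probability with $\nu(G_j\triangle G_{j'})>\delta$ for $j\neq j'$. The expected number of distinct subsets that the $G_j$ pick out of an i.i.d. sample from $\nu$ of size at least $4V/\delta$ is at least $M/2$.*

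This is usually stated for sampling from a finite set. The version above follows by approximating $\nu$ on the atoms generated by the $G_j$.

Following Schulman and Ruppert (1998), call a uniformly bounded class *well-covered* if its $L^1(Q)$ covering numbers are at most $A\epsilon^{-W}$ for all probabilities $Q$ and $0<\epsilon<1$. Bounded classes with polynomial graphs are well-covered, as are sums and products of well-covered classes (their Lemmas 1 and 2). Write $U_n\phi=n(E_n-E)\phi$ and $\|U_n\|_{\mathcal G}=\sup_{\phi\in\mathcal G}|U_n\phi|$.

**Theorem 2 (Giné and Nickl (2016), 3.5.8 and 3.3.9).** *Let $\mathcal G$ be countable, with $|\phi|\leqslant B$ and $E\phi^2\leqslant\sigma^2$ for all $\phi\in\mathcal G$.*

*(a) If $B^{-1}\mathcal G$ is well-covered and $\sigma\leqslant B/2$, then, with $C$ depending only on $A$ and $W$,*

$$E\|U_n\|_{\mathcal G}\leqslant C\{n\sigma^2\log(B/\sigma)\}^{1/2}+CB\log(B/\sigma).$$

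*(b) For all $y>0$,*

$$P\Big(\max_{m\leqslant n}\|U_m\|_{\mathcal G}\geqslant E\|U_n\|_{\mathcal G}+y\Big)\leqslant\exp\Big(-\frac{y^2}{2n\sigma^2+8BE\|U_n\|_{\mathcal G}+2By}\Big).$$

The last result, the shallow cutting lemma, is needed only for kernels.

**Theorem 3 (Matoušek (1992)).** *Take $W$ hyperplanes in general position in $\mathbb R^{d+1}$, and let $1\leqslant\rho\leqslant W$. The points lying above at most $W/\rho$ of the hyperplanes can be covered by at most $C_d\rho^{\lceil d/2\rceil}$ possibly unbounded simplices, each with its interior crossed by at most $W/\rho$ hyperplanes. Here $C_d\geqslant1$ depends only on $d$.*

The plan is to pass from traces to probabilities in both directions. Theorem 1 turns a bound on shallow traces into a small net, and Theorem 2 then gives the upper bound. Conversely, we arrange many shallow traces in a tree, and choose a distribution under which a greedy descent of the tree attains that bound.

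## 3 The exact uniform law

Fix $-1<\underline\gamma<\overline\gamma<0$, and let $\mathcal M_n=[n^{\underline\gamma},n^{\overline\gamma}]$. A *design* is a law for $X$ together with a measurable set $\mathcal X\subset S$ of probability 1. For a finitely supported law we take $\mathcal X$ to be its support. Put

$$\mathcal F(\mu)=\Big\{f\in\mathcal F:\sup_{\mathcal X}|f|\leqslant1,\ Ef(X)^2\leqslant\mu\Big\}.$$

The first assumption below is used for upper bounds, and the second is added for lower bounds.

**(A1)** $E(Z^2|X)\leqslant1$, and $P(|Z|\geqslant z)\leqslant C_0z^{-\alpha}$ for all $z>0$, where $\alpha>2/(1+\underline\gamma)$.

**(A2)** $Z$ is independent of $X$ and has a fixed law with $EZ^2=1$.

Both allow $Z\equiv1$, which gives the ordinary empirical process.

**Lemma 1.** *Let $0<\epsilon<1$ and $\theta>0$. For all sufficiently small $\mu$, uniformly over designs, $\mathcal F(\mu)$ contains a set of at most $\mu^{-a-\theta}$ functions that approximates all its members to within $\epsilon\mu^{1/2}$ in $L^2$.*

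*Proof.* (For sets, this is the argument of Mustafa (2016).) It suffices to bound the size $M$ of a finite subset of $\mathcal F(\mu)$ whose pairwise $L^2$ distances exceed $\epsilon\mu^{1/2}$.

Let $\nu$ be the law of $(X,t)$, where $t$ is independent of $X$ and has density $|t|$ on $[-1,1]$. Then $t^2$ is uniform on $[0,1]$. Since $\int_u^v|t|\,dt\geqslant(v-u)^2/4$ for $u<v$, any two of the $M$ graphs differ on a set of $\nu$-measure greater than $\epsilon^2\mu/4$. Draw a frame of $m=\lceil16V/(\epsilon^2\mu)\rceil$ independent points from $\nu$. By Theorem 1, the $M$ functions have on average at least $M/2$ distinct traces.

Put $\kappa=17V/\epsilon^2\geqslant m\mu$, $L=1+\log(1/\mu)$ and $N=m(\log m)^2$. Fix one of the functions and let $q_i=\{f(s_i)/t_i\}^2$. Then

$$P(q_i\geqslant y)\leqslant\min(1,\mu/y),\qquad Eq_i1\{q_i<1\}\leqslant\mu L.$$

Call $f$ *good* if:

(i) at most $20\kappa$ of the $q_i$ are at least 1;

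(ii) no $q_i$ exceeds $20\kappa$;

(iii) the $q_i$ below 1 sum to at most $20\kappa L$;

(iv) the frame has weight at most $N$.

By Markov's inequality, each of (i)–(iii) fails with probability at most $1/20$. Truncating the $t_i^{-2}$ at $m\log m$ shows that (iv) fails with probability $O(1/\log m)$. For small $\mu$, therefore, at most $M/4$ functions are not good, on average. Hence there is a frame of weight at most $N$ on which at least $M/4$ good functions have distinct traces.

These functions need not be shallow, because of the factor $L$ in (iii). To remove it, keep each point of this frame independently with probability $1/L$. Say that $f$ survives if its whole trace is kept and the kept $q_i$ below 1 sum to at most $40\kappa$. These two events involve disjoint sets of indices, so $f$ survives with probability at least $L^{-20\kappa}/2$.

On the kept points, the survivors have distinct traces and are $k$-shallow, with $k=\lceil400\kappa^2+40\kappa\rceil$. Thus $M\leqslant8L^{20\kappa}\Pi_k(N)$. The result follows, since $k$ is fixed and $\log N\sim\log(1/\mu)$. ∎

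The next lemma is the converse. It builds the least favorable designs.

**Lemma 2.** *Let $0<b<a$. There is $c>0$ such that, for a sequence of values $\mu\to0$, one can find:*

- *a finite set $I$, partitioned into $I_1,\ldots,I_l$ with $l\leqslant1/c$;*
- *for each $i\in I$, a point $s_i\in S$, a sign $\sigma_i$ and a mass $p_i\geqslant c\mu$, with $\sum_ip_i=1$;*
- *a rooted tree of depth $l$, in which every node at depth $j-1$ has $D_j\geqslant\mu^{-c}$ children, labelled by distinct elements of $I_j$.*

*With $\Lambda=\sum_j\log D_j$ and $\pi_j=\Lambda^{-1}\log D_j$, they have the following properties.*

*(a) $\Lambda\geqslant b\log(1/\mu)$.*

*(b) Given a path with labels $i_1,\ldots,i_l$, let $v$ be the unit vector with $v_{i_j}=\sigma_{i_j}\pi_j^{1/2}$ and all other entries zero. Some $f\in\mathcal F$ satisfies $\max_i|f(s_i)|\leqslant1$ and*

$$\sum_i\big\{f(s_i)(p_i/\mu)^{1/2}-v_i\big\}^2\leqslant\delta^2,\qquad\delta:=1/\log(1/\mu).\tag{3.1}$$

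*Proof.* Choose $b'\in(b,a)$ and $k$ so that $\Pi_k(N)\geqslant N^{b'}$ for arbitrarily large $N$. Take a frame that attains $\Pi_k(N)$, and one $k$-shallow function for each trace. Retain the functions whose traces have the most common size $l_0$; for large $N$ we have $1\leqslant l_0\leqslant k$. List each trace in some order as $(i_1,\ldots,i_{l_0})$. Put $\eta=(\log N)^{-2}$. We make three further selections, each of which divides the number of functions by at most a fixed power of $\log N$.

*Separating the positions.* Independently keep each index with probability $\eta^2$, and give it a uniformly random color from $1,\ldots,l_0$. Retain $f$ if each $i_j$ is kept and has color $j$, and if the kept indices outside its trace satisfy

$$\sum\{f(s_i)/t_i\}^2\leqslant2k\eta^2.\tag{3.2}$$

By independence and Markov's inequality, this has probability at least $(\eta^2/k)^k/2$. Fix an outcome that retains at least this fraction of the functions. Let $I_j$ be the set of kept indices of color $j$.

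*Equalizing the values.* Each ratio $f(s_{i_j})/t_{i_j}$ lies in $[1,k^{1/2}]$. By the pigeonhole principle we may assume that, for some $y_j\in[1,k^{1/2}]$ not depending on $f$,

$$y_j\leqslant f(s_{i_j})/t_{i_j}\leqslant(1+\eta)y_j,\qquad j=1,\ldots,l_0.\tag{3.3}$$

*Equalizing the degrees.* The initial segments of the retained lists form a tree. Group the nodes at depth $l_0-1$ according to the dyadic interval $[D,2D)$ that contains their number of children. Retain the group with the most children in total, and keep exactly $D$ children of each of its nodes. This divides the number of leaves by at most $2\log_2(2N)$. Repeat at depths $l_0-2,\ldots,0$. Now every node at depth $j-1$ has the same number $D_j\leqslant N$ of children, and $\prod_jD_j\geqslant N^{b'-o(1)}$.

Let $\theta=(b'-b)/(2k)$. Whenever $D_j<N^\theta$, keep only one child of each node at depth $j-1$, contract that level, and discard $I_j$. Renumber the remaining levels $1,\ldots,l$. For large $N$ we then have $\Lambda\geqslant b\log N$, $D_j\geqslant N^\theta$ and $\pi_j\geqslant\theta/k$.

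For $i\in I_j$, define

$$\sigma_i=\operatorname{sign}t_i,\qquad p_i=\frac{\mu\pi_j}{y_j^2t_i^2},$$

where $\mu$ is chosen to make the $p_i$ sum to 1. Then $1/\mu\leqslant\sum_it_i^{-2}\leqslant N$, which gives (a) and $D_j\geqslant\mu^{-\theta}$. Also $p_i\geqslant\mu\theta/k^2$. Since $|I|\geqslant N^\theta$, this forces $\mu\to0$.

Finally,

$$f(s_i)(p_i/\mu)^{1/2}=\sigma_i\pi_j^{1/2}\frac{f(s_i)}{y_jt_i},\qquad i\in I_j.$$

By (3.2) and (3.3), the sum in (3.1) is at most $(1+2k)\eta^2$. For large $N$ this is at most $(\log N)^{-2}\leqslant\delta^2$. ∎

The masses make the variance of each level proportional to its entropy. This is the critical choice in the generalized random energy model of Derrida (1985). Note that $|I|\leqslant1/(c\mu)$. Hence $\Lambda=O(\log(1/\mu))$, the $\pi_j$ are bounded away from zero, and the tree has $\mu^{-O(1)}$ nodes.

The *tree design* draws an index $J$ with probabilities $p_i$ and sets $X=s_J$. To descend the tree we need a large fluctuation among the children of every node.

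**Lemma 3.** *Assume (A2), and fix $c>0$ and $0<\theta<1$. Let $B_1,\ldots,B_D$ be disjoint sets, where $D\geqslant n^c$ and $p_i=P(X\in B_i)\geqslant n^{c-1}$. Let $\sigma_1,\ldots,\sigma_D$ be signs, and put $\zeta_i=(np_i)^{-1/2}U_n(1_{B_i}Z)$. For large $n$, uniformly in these choices,*

$$P\Big(\max_i\sigma_i\zeta_i<(1-\theta)(2\log D)^{1/2}\Big)\leqslant en^{1/2}\exp(-D^\theta).$$

*Proof.* Replace the sample size by a Poisson variable of mean $n$, keeping the same centering and scaling. This variable equals $n$ with probability at least $1/(en^{1/2})$, so it suffices to prove the bound $\exp(-D^\theta)$. The $\zeta_i$ are now independent standardized compound Poisson variables.

Put $u=(1-\theta)(2\log D)^{1/2}$. Choose $A$ so large that the standard normal tail at $A$ exceeds $q:=\exp\{-A^2/(2-2\theta)\}$, and let $m=\lfloor u^2/A^2\rfloor$. We can write $\sigma_i\zeta_i$ as $m^{-1/2}$ times a sum of $m$ independent standardized compound Poisson variables. Their intensity $np_i/m$ tends to infinity, since $D\leqslant n$.

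Because $u/m^{1/2}\to A$, the central limit theorem shows that each summand exceeds $u/m^{1/2}$ with probability at least $q$, for large $n$. Hence $P(\sigma_i\zeta_i\geqslant u)\geqslant q^m\geqslant D^{\theta-1}$. Independence of the $\zeta_i$ finishes the proof. ∎

We can now prove the main result. Put

$$\psi_n(\mu)=\{2n\mu\log(1/\mu)\}^{1/2},\qquad R_n=\sup_{\mu\in\mathcal M_n}\ \sup_{f\in\mathcal F(\mu)}\frac{|U_n(fZ)|}{\psi_n(\mu)}.$$

**Proposition 1.** *Let the graphs of $\mathcal F$ form a polynomial class, and let $a$ be the shallow exponent of $\mathcal F$.*

*(i) For every $b>a$,*

$$P\Big(\sup_{n\geqslant m}R_n>b^{1/2}\Big)\to0\quad\text{as }m\to\infty,$$

*uniformly over all designs and all $Z$ satisfying (A1) with given $C_0$ and $\alpha$. In particular, $\limsup_nR_n\leqslant a^{1/2}$ almost surely.*

*(ii) Let $0<b<a$, and let $Z$ satisfy (A1) and (A2). There are finitely supported designs, depending on $n$, under which $P(R_n>b^{1/2})\to1$ along a subsequence.*

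*Proof.* (a) *Truncation.* Choose $\beta$ with $1/\alpha<\beta<(1+\underline\gamma)/2$. For a given $n$, put $\Delta=n^\beta$ and $Z'=Z1\{|Z|\leqslant\Delta\}$. With probability at least $1-C_0n^{1-\alpha\beta}$, we have $Z_i=Z_i'$ for all $i\leqslant n$. If $E\phi(X)^2\leqslant\mu$, the Cauchy–Schwarz inequality gives

$$n|E\phi(X)(Z-Z')|\leqslant(n\mu)^{1/2}\{nP(|Z|>\Delta)\}^{1/2}=o((n\mu)^{1/2}).$$

On that event, then, replacing $Z$ by $Z'$ changes $U_m(\phi Z)$ by $o((n\mu)^{1/2})$, uniformly in $\phi$ and $m\leqslant n$. Note also that $\Delta/(n\mu)^{1/2}$ is bounded by a negative power of $n$ when $\mu\geqslant n^{\underline\gamma}$.

(b) *One value of $\mu$.* Fix a small $\theta>0$, and let $n^{\underline\gamma}\leqslant\mu\leqslant4n^{\overline\gamma}$. Take the net of Lemma 1, with at most $\mu^{-a-\theta^2}$ members and with $\epsilon$ to be chosen. By Bernstein's maximal inequality, the expected maximum of $|U_n(fZ')|$ over the net is at most

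$$\{2n\mu\log(2\mu^{-a-\theta^2})\}^{1/2}+O(\Delta\log n)\leqslant(a^{1/2}+\theta+o(1))\psi_n(\mu).$$

For $f\in\mathcal F(\mu)$, let $f'$ be its approximant in the net. The functions $(f-f')Z'/(2\Delta)$ form a well-covered class on $\mathcal X\times\mathbb R$, with constants depending only on $V$. By Theorem 2(a), for large $n$,

$$E\sup_f|U_n((f-f')Z')|\leqslant C\epsilon(n\mu\log n)^{1/2}+C\Delta\log n,$$

where $C$ does not depend on $\epsilon$. Since $\log n=O(\log(1/\mu))$, we can fix $\epsilon$ so that this is at most $\theta\psi_n(\mu)$ for large $n$.

Now apply Theorem 2(b) to the functions $fZ'$, with $y=\theta\psi_n(\mu)$. The denominator in that bound is $(2+o(1))n\mu$. Together with (a), this gives, for large $n$,

$$P\Big(\max_{m\leqslant n}\sup_{f\in\mathcal F(\mu)}|U_m(fZ)|>(a^{1/2}+4\theta)\psi_n(\mu)\Big)\leqslant\mu^{\theta^2/2}+C_0n^{1-\alpha\beta}.\tag{3.4}$$

(c) *All $\mu$ and $n$.* Apply (3.4) at $n_j=\lceil(1+\theta)^j\rceil$, for the $O(j)$ integer powers of $1+\theta$ that lie in $[n_j^{\underline\gamma},4n_j^{\overline\gamma}]$. The sum of all these bounds is finite and does not depend on the distribution.

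Given a large $n$ and $\mu\in\mathcal M_n$, round both up to these grids. This enlarges $\mathcal F(\mu)$ and multiplies $\psi_n(\mu)$ by at most $1+2\theta$. Since $\theta$ is arbitrary, (i) follows.

(d) *The lower bound.* Apply Lemma 2 with some $b'\in(b,a)$ in place of $b$. Use the tree design, with $Z$ independent of $J$. Let $n$ be the largest integer with $n^{\overline\gamma}\geqslant(1+\delta)^2\mu$. Then $n^{\overline\gamma}\sim\mu$, and by (3.1) the functions attached to the paths belong to $\mathcal F(n^{\overline\gamma})$.

Put $\zeta_i=(np_i)^{-1/2}U_n(1\{J=i\}Z)$. Apply Lemma 3, with $J$ in place of $X$, to the children of each of the $n^{O(1)}$ internal nodes. With probability tending to 1, every node at depth $j-1$ has a child $i$ with $\sigma_i\zeta_i\geqslant(1-\theta)(2\log D_j)^{1/2}$. Following such children from the root gives a path with

$$\sum_iv_i\zeta_i\geqslant(1-\theta)\sum_j(2\pi_j\log D_j)^{1/2}=(1-\theta)(2\Lambda)^{1/2}.$$

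For the function $f$ attached to any path,

$$U_n(fZ)=(n\mu)^{1/2}\sum_iv_i\zeta_i+U_n(\phi(J)Z),\qquad\phi(i)=f(s_i)-v_i(\mu/p_i)^{1/2}.$$

Here $|\phi|\leqslant1+c^{-1/2}$, and $E\phi(J)^2\leqslant\delta^2\mu$ by (3.1). For large $n$, Bernstein's inequality gives

$$P\big(|U_n(\phi(J)Z')|>(n\mu)^{1/2}\big)\leqslant2\exp(-\delta^{-2}/3).$$

There are $n^{O(1)}$ paths, and $\delta^{-2}$ has order $(\log n)^2$. So by (a), with probability tending to 1, all the remainders $|U_n(\phi(J)Z)|$ are at most $2(n\mu)^{1/2}$. Then $R_n\geqslant(1-\theta)(b')^{1/2}-o(1)$, which exceeds $b^{1/2}$ if $\theta$ is small. ∎

Part (i) remains true if $f$ is replaced by $f\phi$ and the supremum is also taken over $\phi$ in a well-covered class bounded by 1. To see this, for each nonzero $f'$ in the net, cover that class to within $\epsilon$ in $L^2$ of the probability proportional to $(f')^2dP$. The products form a $2\epsilon\mu^{1/2}$-net that is larger only by a constant factor, and steps (b) and (c) apply as before.

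On the other hand, the hypothesis on $\mathcal F$ itself cannot be weakened to well-covering. Take disjoint blocks of sizes $m=1,2,\ldots$, and all functions that have values $\pm2^{-m}$ on the $m$th block and vanish elsewhere. The covering numbers are at most $3/\epsilon$. Only blocks with $4^m\leqslant N$ give nonempty traces, and each gives at most $2^k$ traces of $k$-shallow functions, so $a=0$. But let $X$ be uniform on the $m$th block, let $Z$ be an independent standard normal, and choose $n$ with $4^{-m}\in\mathcal M_n$. Optimizing the signs gives $R_n\geqslant(\pi\log4)^{-1/2}-o_P(1)$.

Lemmas 1 and 2 also settle two threshold problems. Sharp detection boundaries were known for regular designs (Walther, 2010; Arias-Castro, Candès and Durand, 2011). For empty sets, Komlós, Pach and Woeginger (1992) obtained the constant $V$, which is nearly best possible for the worst class of that dimension.

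**Proposition 2.** *Let $\mathcal F$ and $a$ be as in Proposition 1, and let $b>0$.*

*(i) Fix $\gamma\in(-1,0)$, and put $\mu_n=n^\gamma$ and $\tau=\{2b\log(1/\mu_n)\}^{1/2}$. Suppose $Y=\chi(X)+\varepsilon$, where the design is known and $\varepsilon$ is an independent standard normal. Consider testing $\chi=0$ against*

$$\chi=\frac{\tau f}{\{nEf(X)^2\}^{1/2}}\quad\text{for some }f\in\mathcal F(\mu_n)\text{ with }Ef(X)^2\geqslant\mu_n/2.$$

*If $b>a$, a scan test has both error probabilities tending to zero, uniformly over designs and alternatives. If $b<a$, there are designs along a subsequence under which the least possible sum of the two maximal error probabilities tends to 1.*

*(ii) Suppose $\mathcal F$ consists of the indicators of sets in a class $\mathcal C$. Let $H_n$ be the supremum of $P(X\in C)$ over those $C\in\mathcal C$ that contain none of $X_1,\ldots,X_n$. If $b>a$, then $P(H_n>bn^{-1}\log n)\to0$ uniformly over designs. If $b<a$, there are designs along a subsequence under which this probability tends to 1.*

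*Proof.* (a) *The scan test.* Reject if $|\sum_if(X_i)Y_i|/\{nEf(X)^2\}^{1/2}$ exceeds $\{(a+b)\log(1/\mu_n)\}^{1/2}$ for some admissible $f$. The level tends to zero by Proposition 1(i), applied with $Z=\varepsilon$ and $\underline\gamma<\gamma<\overline\gamma$. Under an alternative, the signed statistic at the true $f$ has mean $\tau$ and variance at most $1+2\tau^2/(n\mu_n)$. So the power tends to 1.

(b) *Other tests.* Use the tree design for some $b'\in(b,a)$, and choose $n$ as in step (d) above, with $\gamma$ in place of $\overline\gamma$. Put the uniform prior on paths. We show that the resulting mixture tends to the null law in total variation, even if the index $J$ of each observation is revealed.

Let $n_i$ be the number of observations with index $i$, and let $\xi_i$ be $n_i^{-1/2}$ times the sum of their responses. If $n_i=0$, let $\xi_i$ be an independent standard normal. These statistics are sufficient. Given the counts, the $\xi_i$ are independent normals with variance 1 and means $\tau u_i\{n_i/(np_i)\}^{1/2}$, where $u$ is a unit vector and $\|u-v\|\leqslant2\delta$ by (3.1).

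The expected squared distance of this mean vector from $\tau v$ is at most $2\tau^2\{4\delta^2+1/(cn\mu)\}$, which tends to zero. We may therefore replace the means by $\tau v$.

Given a path up to depth $j-1$, the signal at level $j$ is a single spike placed uniformly among $D_j$ coordinates. Its size $w=\tau\pi_j^{1/2}$ satisfies $w^2\leqslant2(b/b')\log D_j$. Fix $1<q<\min(2,b'/b)$. Under the null, the von Bahr–Esseen inequality gives

$$E\Big|D_j^{-1}\sum_ie^{w\sigma_i\xi_i-w^2/2}-1\Big|^q\leqslant CD_j^{1-q}e^{q(q-1)w^2/2}\to0,$$

where the sum runs over those $D_j$ coordinates. Different levels use disjoint coordinates. We can therefore delete the spikes at levels $l,l-1,\ldots,1$ in turn, at a cost of $o(1)$ in total variation each time.

(c) *No large empty set.* Let $b>a$ and $\mu=bn^{-1}\log n$. By the $\epsilon$-net theorem (Haussler and Welzl, 1987), there is $A$ such that all sets of probability above $A\mu$ meet the sample, with probability tending to 1 uniformly. Let $1/\epsilon$ be a large integer. By Lemma 1, the sets with probability in $(\mu,A\mu]$ contain a net of size $n^{a+o(1)}$ that approximates them to within $\epsilon\mu$ in symmetric difference.

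Fix $C'$ in the net, and condition on its containing $m\geqslant1$ sample points. Suppose that a set $C$ within $\epsilon\mu$ of $C'$ misses the sample. Then all $m$ points lie in $C'\setminus C$, whose conditional probability given $C'$ is at most $\epsilon$. Draw $m/\epsilon$ further points from the conditional law. With probability at least $1/2$, at most $2m$ of them fall in $C'\setminus C$.

Randomly permuting the combined sample therefore bounds the probability that such a $C$ exists by

$$2(1+m+m/\epsilon)^V(3\epsilon)^m\leqslant C_\epsilon(4\epsilon)^m.$$

The last bound also holds for $m=0$. Averaging over the binomial law of $m$ gives at most $C_\epsilon e^{-(1-4\epsilon)n\mu}=C_\epsilon n^{-(1-4\epsilon)b}$. For small $\epsilon$, the sum over the net tends to zero.

(d) *A large empty set.* Take $b<b''<b'<a$, the tree design for $b'$, and $n=\lceil b''\mu^{-1}\log(1/\mu)\rceil$. Both $p_i/\mu$ and $\pi_j$ are bounded away from zero. So by (3.1), the set attached to a path contains $s_i$ exactly for the labels $i$ on that path, and $p_{i_j}\sim\mu\pi_j$.

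After Poissonization, the children of a node at depth $j-1$ are unsampled independently, each with probability at least $D_j^{-b''/b'-o(1)}$. As in Lemma 3, with probability tending to 1 every internal node has an unsampled child. Some path is then entirely unsampled, and $H_n\geqslant(1-o(1))\mu\sim b''n^{-1}\log n$. ∎

## 4 Kernel-weighted moments

We now bound the shallow exponent of a kernel class from above (Lemma 4) and from below (Lemma 5), and deduce the exact law for kernel-weighted moments (Proposition 3). Let $S=\mathbb R^d$ and $K_{xh}(s)=K(\|s-x\|/h)$. Since the moments will be standardized, the relevant class is

$$\mathcal K=\{\lambda K_{xh}:\lambda>0,\ x\in\mathbb R^d,\ h>0\}.$$

**(A3)** $K:[0,\infty)\to[0,\infty)$ is nonincreasing, left-continuous, and continuous and positive at 0, with $K(u)\to0$ as $u\to\infty$. The graphs of $\mathcal K$ form a polynomial class.

The uniform kernel satisfies (A3), as do $(1-u^2)_+^\beta$, $e^{-u^2/2}$ and $(1+u^2)^{-\beta}$ for $\beta>0$. For the last three, the graph is given on $t>0$ by a linear inequality in $1$, $s$, $\|s\|^2$ and one of $t^{1/\beta}$, $\log t$ or $t^{-1/\beta}$. So Pollard (1984, II.18) applies.

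Call $K$ *doubling* if $K(2u)\geqslant cK(u)$ for some $c>0$ and all $u>0$. Put $r=\lceil d/2\rceil$, and let $a_K=1$ if $K$ is doubling and $a_K=r$ otherwise.

**Lemma 4.** *Under (A3), $a(\mathcal K)\leqslant a_K$.*

*Proof.* Fix a frame of weight at most $N$, and put $w_i=t_i^{-2}\geqslant1$. Call $i$ *$k$-prominent from $x$* if

$$\sum\{w_j:\|s_j-x\|\leqslant\|s_i-x\|\}\leqslant kw_i.$$

Suppose $f=\lambda K_{xh}$ is $k$-shallow and $i$ is in its trace. Every $j$ in this sum has $f(s_j)\geqslant t_i>0$, and $\sum_jw_jf(s_j)^2\leqslant k$. Hence $i$ is $k$-prominent from $x$.

(a) *Doubling kernels.* Let $s_*$ be a point of the frame nearest to $x$. If $\|s_j-s_*\|\leqslant\|s_i-s_*\|$, then $\|s_j-x\|\leqslant3\|s_i-x\|$, and so $f(s_j)\geqslant c^2f(s_i)$. Every index in the trace is therefore $k'$-prominent from $s_*$, with $k'=k/c^4$.

List the indices that are $k'$-prominent from $s_*$ in order of distance. Each one after the first multiplies their cumulative weight by at least $1+1/k'$, so there are $O(\log N)$ of them. There are at most $N$ choices of $s_*$. Thus $\Pi_k(N)=O(N(\log N)^k)$.

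(b) *Containers for light balls.* For general $K$, round the weights up to integers. Their total is at most $2N$, and indices in a trace are now $k'$-prominent with $k'=2k$.

Fix $\rho>2$, and consider a set of indices of total weight $W\geqslant\rho$. We claim that it has at most $C_d\rho^r$ subsets, called containers, each of weight at most $2W/\rho$, such that the indices in any closed ball of weight at most $W/\rho$ lie in one container.

Replace $s_i$ by $w_i$ copies. Perturb them into general position so slightly that every subset cut out by a closed ball is still cut out, with no point on the boundary. Map each point $s$ to the hyperplane $y=\|s\|^2-2\langle s,x\rangle$ in $\mathbb R^{d+1}$. The points inside a ball centered at $x$ are those whose hyperplanes pass below a suitable $(x,y)$.

For a ball of weight at most $W/\rho$, the pairs $(x,y)$ that give its subset contain an open set. This set meets the interior of a simplex of Theorem 3. At most $2W/\rho$ hyperplanes cross that simplex or pass below it. The indices all of whose copies are among these hyperplanes form the container.

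(c) *Recursion.* (After the search tree of Clarkson (1988).) We prove the following by induction on $m$. Any index set of weight $W\leqslant(\rho/2)^m$ has a family of at most $(C_d\rho^r)^m$ subsets, each with at most $(m+1)k'\rho$ elements, such that for every $x$ one of them contains all indices that are $k'$-prominent from $x$.

If $W\leqslant\rho$, take the whole set. Otherwise, fewer than $k'\rho$ indices have weight above $W/(k'\rho)$, and we put these in every member of the family. The remaining prominent indices lie in the ball about $x$ through the farthest of them, and this ball has weight at most $W/\rho$. They therefore lie in one container, within which they are still prominent. Applying the induction hypothesis to each container completes the step.

With $m=\lceil\log(2N)/\log(\rho/2)\rceil$, we obtain

$$\Pi_k(N)\leqslant(C_d\rho^r)^m\{1+(m+1)k'\rho\}^k.$$

Hence $a(\mathcal K)\leqslant\log(C_d\rho^r)/\log(\rho/2)$. Let $\rho\to\infty$. ∎

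For the lower bound we use a classical configuration from the study of large Voronoi diagrams. Split $\mathbb R^d$ into $\lfloor d/2\rfloor$ orthogonal coordinate planes and, if $d$ is odd, one further axis. Take the unit circle in each plane and the segment $[0,1]$ on the axis. This gives $r$ disjoint curves.

**Lemma 5.** *(a) Choose a closed arc shorter than a semicircle on each circle and, if $d$ is odd, a closed subinterval of the segment. Some closed ball meets the curves in exactly these pieces. If $d\geqslant2$ and the pieces are single points, the ball has positive radius and the points lie on its boundary.*

*(b) Assume (A3). For every $D$ there are $a_K$ disjoint groups of $D$ points, inside a ball $B$, with the following property. Whenever $T$ consists of one point from each group and $0<\eta<1$, some $f\in\mathcal K$ equals 1 on $T$ and is at most $\eta$ at the other points and outside $B$. Consequently $a(\mathcal K)=a_K$.*

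*Proof.* (a) Let $x$ have components $x_j$ in the planes and $z$ on the axis, and consider the ball $\|s-x\|^2\leqslant\|x\|^2+y$. It meets the axis where $(t-z)^2\leqslant z^2+y$, and the $j$th circle where $\langle x_j,s\rangle\geqslant(1-y)/2$.

For the interval $[z-w,z+w]$, take $y=w^2-z^2<1$. If $d$ is even, take $y=0$. For an arc with midpoint $e_j$ and half-angle $\omega_j$, take $x_j=e_j(1-y)/(2\cos\omega_j)$. Single points are the case $w=\omega_j=0$.

(b) If $a_K=1$, take any $D$ distinct points. Use $K_{xh}/K(0)$, with $x$ the chosen point and $h$ small.

Otherwise $K$ is not doubling and $d\geqslant3$. Put $D$ points on each curve. By (a), each $T$ lies on a sphere with some center $x$ and radius $\ell>0$, and all the other points are at distance at least $(1+\epsilon)\ell$ from $x$, for some $\epsilon>0$. Let $B$ contain the finitely many balls of radius $(1+\epsilon)\ell$ obtained in this way.

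There is $u>0$ with $K((1+\epsilon)u)<\eta K(u)$, since otherwise iteration would show that $K$ is doubling. Take $h=\ell/u$ and $f=K_{xh}/K(u)$.

In both cases, taking all $t_i=1$ and $\eta$ small gives $\Pi_{a_K+1}(a_KD)\geqslant D^{a_K}$. Lemma 4 gives the reverse inequality for the exponent. ∎

Let $\mathcal X$ be the support of $X$. Define the *effective mass* of a window by

$$\mu_{xh}=EK_{xh}(X)^2\Big/\sup_{\mathcal X}K_{xh}^2,$$

with $0/0=0$. At a point where $X$ has a positive continuous density, $\mu_{xh}$ is asymptotically proportional to $h^d$ for square-integrable kernels. The condition $\mu_{xh}\in\mathcal M_n$ thus takes the place of a bandwidth interval. Put

$$R_n^K=\sup\frac{|(E_n-E)K_{xh}(X)g(X,Y)|}{\{2n^{-1}EK_{xh}(X)^2\log(1/\mu_{xh})\}^{1/2}}.$$

The supremum is over all $x\in\mathbb R^d$, inside or outside $\mathcal X$, and all $h>0$, subject to $\mu_{xh}\in\mathcal M_n$.

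**Proposition 3.** *Assume (A1) and (A3).*

*(i) For every law of $X$, $\limsup_nR_n^K\leqslant a_K^{1/2}$ almost surely.*

*(ii) There is a fixed, compactly supported law of $X$ such that $\lim_nR_n^K=a_K^{1/2}$ almost surely whenever (A2) also holds. For the uniform kernel, one may take the equal mixture of the uniform laws on the $r$ curves.*

*Proof.* (a) *The upper bound.* The function $K_{xh}/\sup_{\mathcal X}K_{xh}$ belongs to $\mathcal K(\mu_{xh})$. So for rational $(x,h)$, the bound follows from Proposition 1(i) and Lemma 4. It also holds for a slightly wider range of exponents $\underline\gamma,\overline\gamma$, because the inequality for $\alpha$ in (A1) is strict.

For general $(x,h)$, choose rational $(x_m,h_m)$ with $h_m\downarrow h$ and $\|x_m-x\|=o(h_m-h)$. By (A3), $K_{x_mh_m}\to K_{xh}$ pointwise, and the suprema over $\mathcal X$ converge. The effective masses and the standardized statistics therefore converge too. This proves (i).

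(b) *A fixed design.* The class $\mathcal K$ is invariant under translation and rescaling. For each $j\geqslant1$, place a copy of the configuration of Lemma 5(b) with $D=2^j$, so that its ball $B$ lies within distance $2^{-j-2}$ of $(2^{-j},0,\ldots,0)$. These balls are disjoint and miss the origin. Spread mass $1/\{j(j+1)\}$ equally over the points of the $j$th copy. Every set $T$ in that copy then has mass $\mu_j=2^{-j}/\{j(j+1)\}$.

For each large $n$, choose $j$ with $\mu_j$ in the interior of $\mathcal M_n$. Apply Lemma 3 to each group of the $j$th copy. By the Borel–Cantelli lemma, almost surely for all large $n$, every group contains a point with $\zeta_i\geqslant(1-\theta)(2\log D)^{1/2}$. Let $T$ consist of one such point from each group.

As $\eta\to0$, the functions of Lemma 5(b) tend to $1_T$ uniformly on $\mathcal X$. Hence

$$R_n^K\geqslant\frac{U_n(1_TZ)}{\psi_n(\mu_j)}\geqslant(1-\theta)\Big\{\frac{a_K\log D}{\log(1/\mu_j)}\Big\}^{1/2}.$$

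Since $\log D\sim\log(1/\mu_j)$ and $\theta$ is arbitrary, $\liminf_nR_n^K\geqslant a_K^{1/2}$ almost surely.

(c) *The uniform kernel.* Choose an integer $D$ with $1/D\in\mathcal M_n$, and cut each curve into $D$ pieces of equal length. By Lemma 5(a), the union of one piece from each curve is exactly the part of the support inside some ball. That ball has mass $1/D$. Apply Lemma 3 to the pieces of each curve, as in (b). ∎

If $K$ is supported on $[0,1]$, part (i) remains true when the numerator of $R_n^K$ contains a monomial in the coordinates of $(X-x)/h$, as it does in local polynomial regression. The monomial, restricted to the window, is bounded by 1 and ranges over a well-covered class. The first remark after Proposition 1 therefore applies.
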